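# Convex underestimators of quadratic functions over K convex quadratic constraints (with error ratio of order √K in the concave case)

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a quadratic function $f$ over a region defined by $K$ quadratic constraints, Lagrangian duality delivers a convex underestimator, which is known to be the convex envelope in some special cases. Outside these cases its maximum error may exceed that of the envelope by an arbitrarily large factor, even over the intersection of two balls. We consider bounded regions with nonempty interior defined by convex quadratic constraints. We tighten the underestimator by means of $K$ affine multipliers, attached to the linearizations of the constraints at the analytic center. The new function is still computed by a semidefinite program of polynomial size. In every dimension, its maximum error is $O(K)$ times that of the convex envelope, and $O(K^{2/3})$ times the sum of the maximum errors of the convex and concave envelopes. When $f$ is concave the first factor drops to $O(\sqrt K)$, and this order is attained. For comparison, the guarantees based on Dikin ellipsoids are of order $K^2$.

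**Keywords** Convex underestimators · Convex envelopes · Quadratic programming · Semidefinite relaxations · Approximation bounds

## 1 Introduction

Branch-and-bound methods for nonconvex problems obtain their lower bounds by replacing a function $f$, over a region $X$, with a convex underestimator $g$. Since the early work on the α-BB approach [1], a standard measure of the quality of $g$ is the maximum separation distance
$$err(g)=\sup_{x\in X}\,[f(x)-g(x)].$$
The largest convex underestimator is the convex envelope $Conv_{f,X}$. We set
$$\Delta(x)=f(x)-Conv_{f,X}(x),\qquad \delta(f)=\sup_{x\in X}\Delta(x).$$
Thus $\delta(f)$ is the smallest error that a convex underestimator can have, and $\delta(-f)$ is the corresponding quantity for concave overestimators. The envelope is usually hard to compute. It is then natural to look for a computable $g$ whose *error ratio* $err(g)/\delta(f)$ is provably moderate.

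We deal with the quadratic case
$$f(x)=\tfrac12x^\top Q_0x,\qquad X=\{x\in\mathbb R^n:\ s_i(x)\ge0,\ i=1,\dots,K\},\tag{1}$$
where $s_i(x)=d_i-p_i^\top x-\frac12x^\top Q_ix$. Locatelli [2, Theorem 2.1] proves that
$$U_{f,X}(x)=\sup\Big\{f(x)-\sum_{i=1}^K\nu_is_i(x):\ \nu\ge0,\ \ Q_0+\sum_{i=1}^K\nu_iQ_i\succeq O\Big\}\tag{2}$$
is a convex underestimator; the same function appears in [3]. He also identifies three classes of problems for which it is the convex envelope. More general exactness conditions are given by Wang and Kılınç-Karzan [4]. These results do not quantify the loss when exactness fails. In fact, the error ratio of (2) is unbounded already for a concave function over two balls (see Example 3.1).

Worst-case guarantees have mostly been studied for the minimum value of $f$ over convex constraints. For concentric ellipsoids the semidefinite relaxation loses a factor $O(\log K)$ [5]. For arbitrary centers there are bounds which deteriorate as the intersection becomes thin [6]. The best guarantee known to us which depends on $K$ alone relies on two Dikin ellipsoids, one inside and one around $X$. This approach goes back to [7, 8], and sharp radii have recently been obtained in [9]. Its loss is the squared ratio of the radii, which is of order $K^2$. For a simplex, no pair of concentric homothetic ellipsoids gives less than $(K-1)^2$. If dependence on the dimension is allowed, squared Euclidean radii of convex bodies can be approximated within a factor $O(n/\log n)$ [10]. For polytopes this is still almost linear in $K$ in the worst case.

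Our main contribution is a strengthening of [2, Theorem 2.1]. For convex constraints defining a bounded region with nonempty interior, we give a convex underestimator $V_{f,X}\ge U_{f,X}$, computable by semidefinite programming, such that, for every $n$,
$$err(V_{f,X})\le\begin{cases}54\,K\,\delta(f)&\text{for every quadratic }f,\\ 71\,K^{2/3}\,[\delta(f)+\delta(-f)]&\text{for every quadratic }f,\\ 58\,\sqrt K\,\delta(f)&\text{for every concave quadratic }f.\end{cases}$$
The order of the last bound is exact for $V_{f,X}$. We do not know whether the other two exponents are, and we have not optimized the constants.

The function $V_{f,X}$ uses products of valid inequalities, which are a well known device. They underlie the reformulation-linearization technique [11] (see also [12]), and were extended to second-order cone constraints in [13, 14] (see [15] for recent developments). What is new here, to our knowledge, is that $K$ affine functions fixed in advance suffice for the bounds above. The analysis combines reweighted means with Gaussian-type sampling, two rounding tools which are also used together in [16].

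The remaining sections have the following content. In Sect. 2 we:

- define the underestimator and derive its dual description;
- prove the three bounds, together with a pointwise bound for concave functions;
- deduce guarantees for the minimization of $f$ and for the circumradius of $X$.

In Sect. 3 we present some worst-case instances, and in Sect. 4 we point out some open questions.

## 2 Quadratic problems with convex constraints

In what follows $A\bullet B=\operatorname{tr}(AB)$ for symmetric matrices $A,B$, and $\|\cdot\|$ is the Euclidean norm.

### 2.1 Convex underestimators with affine multipliers

Throughout Sect. 2, $f$ and $X$ are given by (1) and satisfy the following conditions.

**Assumption 2.1**

- The matrices $Q_1,\dots,Q_K$ are positive semidefinite (linear constraints are allowed).
- The region $X$ is bounded, and at some point all the functions $s_i$ are positive.

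For convex constraints, the last requirement follows from $int(X)\neq\emptyset$ once identically null constraints are discarded.

Let $c$ be the analytic center of $X$, i.e., the maximizer of $\sum_i\log s_i$. We rescale the constraints so that $s_i(c)=1$, and we define
$$b_i=\nabla s_i(c),\qquad \ell_i(x)=1+b_i^\top(x-c).$$
Stationarity at $c$ and Taylor's formula give
$$\sum_{i=1}^Kb_i=0,\qquad \sum_{i=1}^K\ell_i(x)=K,\qquad \ell_i(x)=s_i(x)+\tfrac12(x-c)^\top Q_i(x-c).\tag{3}$$
In particular, each $\ell_i$ is nonnegative over $X$. We enlarge the class of underestimators in (2) as follows:
$$\begin{aligned}V_{f,X}(x)=\sup_{\nu\ge0,\ \alpha_j,\ \eta_j}\ \ &f(x)-\sum_{i=1}^K\nu_is_i(x)-\sum_{j=1}^K\ell_j(x)(\eta_j-\alpha_j^\top x)\\ &Q_0+\sum_{i=1}^K\nu_iQ_i+\sum_{j=1}^K(b_j\alpha_j^\top+\alpha_jb_j^\top)\succeq O\\ &\eta_j-\alpha_j^\top y\ge0\qquad\forall y\in X,\ \ j=1,\dots,K.\end{aligned}\tag{4}$$

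For $x\in X$, let $\mathcal Y(x)$ be the set of the matrices $Y\succeq O$ for which there are points $m_1,\dots,m_K\in X$ with
$$\tfrac12Q_i\bullet Y\le s_i(x),\qquad Yb_i=\ell_i(x)(m_i-x),\qquad i=1,\dots,K.\tag{5}$$
One may think of $Y$ as the covariance of a distribution over $X$ with mean $x$. Then $m_i$ is the mean after reweighting by $\ell_i$.

**Proposition 2.1** *The function $V_{f,X}$ is convex, and $U_{f,X}\le V_{f,X}\le Conv_{f,X}$ over $X$. Moreover, for each $x\in X$,*
$$f(x)-V_{f,X}(x)=\max_{Y\in\mathcal Y(x)}\ -\tfrac12Q_0\bullet Y.\tag{6}$$

*Proof* For fixed feasible multipliers, the objective of (4) is a quadratic function of $x$, whose Hessian is the matrix in the first constraint. It is therefore convex, and it does not exceed $f$ over $X$. The supremum inherits both properties. Taking $\alpha_j=0$ and $\eta_j=0$ gives (2).

Now fix $x\in X$ and let $\sigma(\alpha)=\max_{y\in X}\alpha^\top(y-x)$. After eliminating the $\eta_j$, we see that $f(x)-V_{f,X}(x)$ is the infimum of the nonnegative convex function
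$$\sum_i\nu_is_i(x)+\sum_j\ell_j(x)\sigma(\alpha_j),$$
subject to $\nu\ge0$ and to the matrix inequality in (4).

The matrix $\sum_i(Q_i+2b_ib_i^\top)$ is positive definite, since otherwise $X$ would contain a line through $c$. Hence $\nu_i=t$, $\alpha_j=tb_j$ is strictly feasible for large $t$. So there is no duality gap, and the dual optimum is attained. With the multiplier $Y/2\succeq O$, the Lagrangian is
$$-\tfrac12Q_0\bullet Y+\sum_i\nu_i\big[s_i(x)-\tfrac12Q_i\bullet Y\big]+\sum_j\big[\ell_j(x)\sigma(\alpha_j)-\alpha_j^\top Yb_j\big].$$
Note that $\ell_j(x)\sigma$ is the support function of the compact convex set $\ell_j(x)(X-x)$. Thus the infimum of the Lagrangian equals $-\frac12Q_0\bullet Y$ if (5) holds, and $-\infty$ otherwise. □

In particular, $V_{f,X}$ is the convex envelope whenever $U_{f,X}$ is.

To compute it, set $Z=Y+(x-c)(x-c)^\top$ and $u_j=Zb_j+x-c$. The second condition in (5) says that $u_j\in\ell_j(x)(X-c)$. Since $X$ is bounded, this is equivalent to
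$$\tfrac12u_j^\top Q_iu_j\le\ell_j(x)\,[\ell_j(x)+b_i^\top u_j],\qquad \ell_j(x)\ge 0,\qquad \ell_j(x)+b_i^\top u_j\ge0,\qquad i=1,\dots,K.$$
These are $K^2$ second-order cone constraints in $(x,Z)$. The first condition in (5) is linear in $(x,Z)$, the quantity $f(x)+\frac12Q_0\bullet Y$ is affine, and $Y\succeq O$ is a linear matrix inequality of order $n+1$. Therefore, once $c$ is known, a single semidefinite program evaluates $V_{f,X}$ at a point, or minimizes it over $X$.

**Remark 2.1** In [2] some constraints may be nonconvex, provided that one $Q_i$ is positive definite and $int(X)\ne\emptyset$. In that setting we can build $c$, the $\ell_j$ and the affine multipliers from the convex constraints alone, and keep a multiplier $\nu_i$ for every constraint. This again gives a convex underestimator which is at least $U_{f,X}$. The error bounds below, however, need all constraints to be convex (see Remark 3.2).

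### 2.2 Some auxiliary results

For $x\in X$ we write $\bar x=(x+c)/2$. We also set $D=X-X$, which is compact, convex and symmetric, and $w(a)=\max_{z\in D}a^\top z$. If $y\pm z\in X$, convexity of the envelope gives
$$\Delta(y)\ge f(y)-\tfrac12[f(y+z)+f(y-z)]=-\tfrac12z^\top Q_0z.\tag{7}$$
Applying this to $f$ and to $-f$ at the midpoint of two points of $X$, we get
$$-8\delta(f)\le z^\top Q_0z\le8\delta(-f)\qquad\forall z\in D.\tag{8}$$

The first result provides feasible segments centered at $\bar x$.

**Proposition 2.2** *Let $x\in X$, and let $z$ satisfy*
$$z^\top Q_iz\le\tfrac16s_i(x),\qquad|b_i^\top z|\le\tfrac12+\tfrac16\ell_i(x),\qquad i=1,\dots,K.$$
*Then $\bar x\pm z\in X$.*

*Proof* Let $y=\bar x\pm z$, so that $y-c=\frac12(x-c)\pm z$. We use the triangle inequality for the seminorm defined by $Q_i$, the inequality $(s+t)^2\le\frac43s^2+4t^2$, and (3):
$$\tfrac12(y-c)^\top Q_i(y-c)\le\tfrac16(x-c)^\top Q_i(x-c)+2z^\top Q_iz\le\tfrac13\ell_i(x).$$
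On the other hand, $\ell_i(y)=\frac12+\frac12\ell_i(x)\pm b_i^\top z\ge\frac13\ell_i(x)$. By (3), $s_i(y)\ge0$. □

Next, we compare the matrices in $\mathcal Y(x)$ with the widths of $X$.

**Proposition 2.3** *If $x\in X$ and $Y\in\mathcal Y(x)$, then $a^\top Ya\le3w(a)^2$ for all $a\in\mathbb R^n$. Consequently, $vv^\top\preceq Y$ implies $v/\sqrt3\in D$.*

*Proof* Suppose that $\tau=(a^\top Ya)^{1/2}>\sqrt3\,w(a)$, and let $z=Ya/(\sqrt{12}\,\tau)$. By the Cauchy–Schwarz inequality, $zz^\top\preceq Y/12$. Then (5) gives $z^\top Q_iz\le s_i(x)/6$ and
$$|b_i^\top z|=\frac{\ell_i(x)\,|a^\top(m_i-x)|}{\sqrt{12}\,\tau}\le\frac{\ell_i(x)\,w(a)}{\sqrt{12}\,\tau}\le\tfrac16\ell_i(x).$$
By Proposition 2.2, $2z\in D$. Hence $w(a)\ge2a^\top z=\tau/\sqrt3$, a contradiction.

If $vv^\top\preceq Y$, then $a^\top v\le\sqrt3\,w(a)$ for all $a$. Since $w$ is the support function of $D$, the second statement follows. □

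We also need a random vector which behaves like a Gaussian one but never leaves some given slabs. It will save a logarithmic factor. The construction uses the Cramér–Rao inequality and the squared cosine density, which is known to minimize the Fisher information over an interval (see, e.g., [17]). We recall Prékopa's theorem [18]: integrating out some variables of a log-concave function gives a log-concave function.

**Proposition 2.4** *Let $a_1,\dots,a_k\in\mathbb R^n$, $k\ge0$, satisfy $\sum_ja_ja_j^\top\preceq I/4$. There is a symmetric random vector $\xi$ with $|a_j^\top\xi|\le\pi/2$ for all $j$, and with the following property. For each $M\succeq O$ with unit trace, the variable $\chi=\xi^\top M\xi$ satisfies*
$$\mathbb E\chi\ge\tfrac12,\qquad\mathbb E\chi^2\le3,\qquad\mathbb Ee^{\chi/4}\le\sqrt2,\qquad\mathbb P(\chi\ge\tfrac14)\ge\tfrac1{48}.\tag{9}$$

*Proof* Let $\psi(t)=\cos^2t$ for $|t|<\pi/2$, and $\psi(t)=0$ otherwise. This function is even and log-concave, and has a Lipschitz derivative. Let $\xi$ have density $\rho$ proportional to
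$$e^{-\|y\|^2/2}\prod_j\psi(a_j^\top y).$$
By spectral decomposition and convexity, it is enough to prove the first three inequalities for $\chi=(\theta^\top\xi)^2$, where $\|\theta\|=1$.

By Prékopa's theorem, $\theta^\top\xi$ has density $e^{-t^2/2}h(t)$ with $h$ even and log-concave, hence nonincreasing in $|t|$. Chebyshev's inequality for monotone functions then gives $\mathbb E\varphi(|\theta^\top\xi|)\le\mathbb E\varphi(|\gamma|)$, where $\gamma$ is standard normal and $\varphi\ge0$ is nondecreasing. This proves the second and third inequalities.

Similarly, if $a_j\ne0$, then $a_j^\top\xi$ has density $\psi(t)h_j(t)$ with $h_j$ even and nonincreasing in $|t|$. Again by Chebyshev's inequality,
$$\mathbb E\frac1{\cos^2(a_j^\top\xi)}=\frac{\int_0^{\pi/2}h_j(t)\,dt}{\int_0^{\pi/2}\cos^2t\ h_j(t)\,dt}\le2.$$

Let $W=-\log\rho$ on the set where $\rho>0$, and let $\partial$ be the derivative along $\theta$. The density $\rho$ has a Lipschitz gradient. It decays rapidly, together with its first derivatives and its almost everywhere defined second derivatives. Hence $\int\partial^2\rho=0$ and $\int(\theta^\top y)\,\partial\rho=-1$. The first identity gives
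$$\mathbb E(\partial W)^2=\mathbb E\,\partial^2W=1+2\sum_j(a_j^\top\theta)^2\,\mathbb E\frac1{\cos^2(a_j^\top\xi)}\le2.$$
The second one reads $\mathbb E[(\theta^\top\xi)\,\partial W]=1$. By the Cauchy–Schwarz inequality, $\mathbb E(\theta^\top\xi)^2\ge1/2$.

Finally, for general $M$, the first two inequalities give
$$\tfrac14\le\mathbb E[\chi\,1_{\{\chi\ge1/4\}}]\le\big(3\,\mathbb P(\chi\ge\tfrac14)\big)^{1/2},$$
which is the fourth one. □

The key step is to split $Y$ into two parts. One is controlled by the points $m_j$, and the other one by random feasible segments.

**Proposition 2.5** *Let $x\in X$, $Y\in\mathcal Y(x)$ and $\lambda>0$. Then $Y=Y'+Y''$, where $Y',Y''\succeq O$, $\operatorname{rank}Y'\le K$, and*
$$Y'\preceq\frac1\lambda\sum_{j=1}^K\ell_j(x)(m_j-x)(m_j-x)^\top,\tag{10}$$
$$-\tfrac12Q_0\bullet Y''\le(60\lambda+42\sqrt K)\,\Delta(\bar x).\tag{11}$$

*Proof* Let $R=Y^{1/2}$ and $J=\{j:\ell_j(x)>0\}$. By (5), $Rb_j=0$ for $j\notin J$. Define
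$$S=\sum_{j\in J}\frac{Rb_jb_j^\top R}{\ell_j(x)}.$$
Let $\Pi$ be the orthogonal projection onto the span of the eigenvectors of $S$ with eigenvalue larger than $\lambda$. We take $Y'=R\Pi R$ and $Y''=R(I-\Pi)R$. Since $\operatorname{rank}S\le K$ and $\Pi\preceq S/\lambda$, the rank bound holds and (10) follows from (5).

To prove (11), let $H=(I-\Pi)RQ_0R(I-\Pi)$. Let $P$ project onto the span of the eigenvectors of $H$ with negative eigenvalue. This span lies in the range of $I-\Pi$. Setting $B=RP$ and $N=-B^\top Q_0B=-PHP$, we have
$$BB^\top\preceq Y,\qquad PSP\preceq\lambda I,\qquad N\succeq O,\qquad \operatorname{tr}N\ge-\operatorname{tr}H=-Q_0\bullet Y''.$$

We can therefore apply Proposition 2.4 to the vectors $a_j=B^\top b_j/(2\sqrt{\lambda\ell_j(x)})$, $j\in J$. The resulting vector $\xi$ satisfies
$$|b_j^\top B\xi|\le\pi\sqrt{\lambda\ell_j(x)},\qquad j=1,\dots,K.$$

By (5), $\operatorname{tr}(B^\top Q_iB)\le2s_i(x)$. Put $\chi_i=\xi^\top B^\top Q_iB\xi/(2s_i(x))$. If $s_i(x)=0$, then $B^\top Q_iB=O$ and we put $\chi_i=0$. By (9), $\mathbb E\chi_i^2\le3$, so that
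$$\mathbb E\max_i\chi_i\le\Big(\sum_i\mathbb E\chi_i^2\Big)^{1/2}\le\sqrt{3K}.$$

Now let
$$\Lambda=30\lambda+12\max_i\chi_i,\qquad z=B\xi/\sqrt\Lambda.\tag{12}$$
Then $\mathbb E\Lambda\le30\lambda+21\sqrt K$ and $z^\top Q_iz\le s_i(x)/6$. Since $\pi^2\le10$, we also have
$$|b_i^\top z|\le\sqrt{\ell_i(x)/3}\le\tfrac12+\tfrac16\ell_i(x).$$
By Proposition 2.2, $\bar x\pm z\in X$ for every outcome. Thus (7) gives $\xi^\top N\xi\le2\Lambda\,\Delta(\bar x)$. Taking expectations and using (9), we obtain
$$\tfrac12\operatorname{tr}N\le\mathbb E\,\xi^\top N\xi\le(60\lambda+42\sqrt K)\,\Delta(\bar x),$$
which implies (11). □

### 2.3 Comparison with the convex envelope

The three bounds correspond to three choices of $\lambda$.

**Theorem 2.1** *Under Assumption 2.1, $V_{f,X}$ is a convex underestimator for $f$ over $X$, it is not smaller than $U_{f,X}$, and the following bounds hold.*

(i) $err(V_{f,X})\le(12K+42\sqrt K)\,\delta(f)\le54K\,\delta(f)$.

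(ii) $err(V_{f,X})\le71K^{2/3}\,[\delta(f)+\delta(-f)]$.

(iii) *If $f$ is concave, then $err(V_{f,X})\le58\sqrt K\,\delta(f)$. Moreover, for $0\le r<1$ and $x\in c+r(X-c)$,*
$$f(x)-V_{f,X}(x)\le\frac{58\sqrt K}{1-r}\,\big[f(x)-Conv_{f,X}(x)\big].$$

*Proof* The first assertions are contained in Proposition 2.1. Fix $x\in X$, let $Y$ attain the maximum in (6), and split it as in Proposition 2.5. Then
$$f(x)-V_{f,X}(x)\le-\tfrac12Q_0\bullet Y'+(60\lambda+42\sqrt K)\,\Delta(\bar x).\tag{13}$$

(i) The matrix $Y'$ is a sum of at most $K$ matrices $vv^\top\preceq Y$. By Proposition 2.3 and (8), each of them satisfies $-\frac12v^\top Q_0v\le12\delta(f)$. The bound follows from (13) by letting $\lambda\to0$.

(ii) The symmetric matrix $Y'^{1/2}Q_0Y'^{1/2}$ has rank at most $K$, so its squared trace is at most $K$ times the trace of its square. Using also $Y'\preceq Y$ and (10), we get
$$(Q_0\bullet Y')^2\le K\,(Q_0YQ_0)\bullet Y'\le\frac K\lambda\sum_j\ell_j(x)\,(m_j-x)^\top Q_0YQ_0(m_j-x).$$
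Proposition 2.3 and (3) now give
$$|Q_0\bullet Y'|\le\frac{\sqrt3\,K}{\sqrt\lambda}\,\max_j w\big(Q_0(m_j-x)\big).\tag{14}$$

For $z,z'\in D$, the vectors $z_\pm=(z\pm z')/2$ belong to $D$. By (8),
$$z^\top Q_0z'=z_+^\top Q_0z_+-z_-^\top Q_0z_-\le8[\delta(f)+\delta(-f)].$$
The same bound therefore holds for the maximum in (14). With $\lambda=K^{2/3}/4$, the right-hand side of (13) is at most
$$\big(8\sqrt3\,K^{2/3}+15K^{2/3}+42\sqrt K\big)[\delta(f)+\delta(-f)],$$
and (ii) follows.

(iii) By (3) and (5), the weights $\ell_j(x)/K$ sum to one, and
$$\sum_j\ell_j(x)(m_j-x)=Y\sum_jb_j=0.$$
Thus $x$ is the convex combination of the points $m_j$ with these weights. Since $-Q_0\succeq O$, (10) yields
$$-\tfrac12Q_0\bullet Y'\le\frac K\lambda\Big[f(x)-\sum_j\frac{\ell_j(x)}Kf(m_j)\Big]\le\frac K\lambda\,\Delta(x).\tag{15}$$
With $\lambda=\sqrt K/8$, we obtain from (13)
$$f(x)-V_{f,X}(x)\le8\sqrt K\,\Delta(x)+50\sqrt K\,\Delta(\bar x).$$
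This proves the uniform bound.

If $x=c+r(y-c)$ with $y\in X$, then $x=t\bar x+(1-t)y$, where $t=(1-r)/(1-r/2)\in[1-r,1]$. For concave $f$ the function $\Delta$ is concave and nonnegative. Hence $\Delta(x)\ge(1-r)\Delta(\bar x)$, and the pointwise bound follows. □

### 2.4 Lower bounds, feasible solutions and the circumradius

Let $f_{\min}$ and $f_{\max}$ be the extreme values of $f$ over $X$. The Dikin ellipsoid approach returns a feasible point whose error, relative to $f_{\max}-f_{\min}$, is at most $1-\Omega(K^{-2})$ [8]. The previous proof lowers the exponent. Note that adding an affine term to $f$ adds the same term to $V_{f,X}$ and to $Conv_{f,X}$, so the result covers all quadratic objectives.

**Corollary 2.1** *Let Assumption 2.1 hold. Let $\beta=1/2$ if $f$ is concave, and $\beta=2/3$ otherwise. If $x$ minimizes $V_{f,X}$ over $X$, then*
$$0\le f_{\min}-V_{f,X}(x)\le142K^\beta(f_{\max}-f_{\min}).$$
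*Moreover, from an optimal matrix in (6), one draw of $\xi$ and $2K$ linear optimizations over $X$, one obtains a point $\hat x\in X$ which, with probability at least $1/96$, satisfies*
$$f(\hat x)-f_{\min}\le\Big(1-\frac1{1+CK^\beta}\Big)(f_{\max}-f_{\min}).$$
*Here $C$ is an absolute constant.*

*Proof* The first statement follows from Theorem 2.1, because $f_{\min}\le f(x)$ and $\delta(\pm f)\le f_{\max}-f_{\min}$.

For the second one, choose $\lambda$ as in part (iii) or (ii) of the proof of the theorem, according to whether $f$ is concave or not. Let $z$ be given by (12). Let $y_j^+$ and $y_j^-$ maximize and minimize $(m_j-x)^\top Q_0y$ over $X$. Consider the feasible points $x$, $m_j$, $y_j^\pm$, $\bar x\pm z$, together with all their midpoints. Let $\hat x$ be the best of these points, and let $\omega=f_{\max}-f(\hat x)$. The values of $f$ at any two of them differ by at most $\omega$.

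The bracket in (15) is then at most $\omega$. The maximum in (14) is at most $8\omega$, since
$$\tfrac14(m_j-x)^\top Q_0(y_j^+-y_j^-)=f\big(\tfrac{m_j+y_j^+}2\big)-f\big(\tfrac{m_j+y_j^-}2\big)-f\big(\tfrac{x+y_j^+}2\big)+f\big(\tfrac{x+y_j^-}2\big).$$

By the identity in (7), $\xi^\top N\xi\le2\Lambda\omega$. By (9) and Markov's inequality, with probability at least $1/48-1/96$ we have both $\xi^\top N\xi\ge\frac14\operatorname{tr}N$ and $\Lambda\le96\,\mathbb E\Lambda$. In this event
$$-\tfrac12Q_0\bullet Y''\le\tfrac12\operatorname{tr}N\le384\,(30\lambda+21\sqrt K)\,\omega.$$
Adding the bounds for $Y'$ and $Y''$, we get
$$f(\hat x)-f_{\min}\le f(x)-V_{f,X}(x)\le CK^\beta\,[f_{\max}-f(\hat x)],$$
which is equivalent to the claim. □

**Corollary 2.2** *Let Assumption 2.1 hold, let $R_X$ be the radius of the smallest ball containing $X$, and let $f(x)=-\frac12\|x\|^2$. Then $err(V_{f,X})$ is the optimal value of a semidefinite program of polynomial size, and*
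$$R_X\le\sqrt{2\,err(V_{f,X})}\le8K^{1/4}R_X.$$

*Proof* In the variables $(x,Z)$ of Sect. 2.1, the objective of (6) is $f(x)$ minus an affine function. It is thus a concave quadratic function, and maximizing it is a semidefinite program.

Let $x_0$ be the center of the smallest ball. The function $f(x)+\frac12(\|x-x_0\|^2-R_X^2)$ is an affine underestimator, so $\delta(f)\le R_X^2/2$. By optimality of the ball, $x_0$ is a convex combination of points of $X$ at distance $R_X$ from it, so $\Delta(x_0)\ge R_X^2/2$. Hence $\delta(f)=R_X^2/2$, and Theorem 2.1(iii) gives the result. □

## 3 Some worst-case instances

We first show that (2) admits no bound of the kind given in Theorem 2.1.

**Example 3.1** Let $0<\varepsilon<1$ and $f(x)=-\frac12x_1^2$. Let $X$ be the intersection of the two unit balls centered at $\pm(1-\varepsilon)e_1$. Before rescaling,
$$s_{1,2}(x)=\varepsilon-\tfrac12\varepsilon^2\pm(1-\varepsilon)x_1-\tfrac12\|x\|^2.$$
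Over $X$ we have $|x_1|\le\varepsilon$, and $\pm\varepsilon e_1\in X$. Therefore $\delta(f)=\varepsilon^2/2$, while $\delta(-f)=0$.

The matrix inequality in (2) reduces to $\nu_1+\nu_2\ge1$. Hence $f(0)-U_{f,X}(0)=\varepsilon-\varepsilon^2/2$, and the error ratio of $U_{f,X}$ is at least $2/\varepsilon-1$.

On the other hand, $c=0$ and $\ell_{1,2}(x)=1\pm x_1/\tau$, where $\tau=(\varepsilon-\varepsilon^2/2)/(1-\varepsilon)$. Using $\frac12\tau^2\ell_2$ as the multiplier of $\ell_1$ in (4), we get $V_{f,X}\ge-\tau^2/2$. Thus the error ratio of $V_{f,X}$ tends to $1$ as $\varepsilon\to0$, while that of $U_{f,X}$ diverges.

Next, we prove that the order $\sqrt K$ is exact. We need a polytope of bounded radius whose facet normals are almost orthogonal. The idea is close to Kashin's random almost Euclidean sections [19], and to the square-root limitation of verifiable conditions for sparse recovery [20]. Independent Gaussian normals would lose a factor $\sqrt{\log K}$, so we draw the normals one at a time through Proposition 2.4.

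**Theorem 3.1** *There is an absolute constant $\kappa>0$ with the following property. For every $K$ there are a dimension $n$ and a region $X\subset\mathbb R^n$, defined by one ball and $K-1$ linear constraints and satisfying Assumption 2.1, such that for $f(x)=-\frac12\|x\|^2$*
$$err(V_{f,X})\ge\kappa\sqrt K\,\delta(f)>0.$$

*Proof* The error ratio is always at least one, so we may assume that $m=K-1\ge2000$. Let $n=\lfloor m/2000\rfloor$.

We draw $v_1,\dots,v_m\in\mathbb R^n$ in sequence. If $\sum_{j<k}v_jv_j^\top\preceq9mI$, we draw $v_k$ as in Proposition 2.4, with $a_j=v_j/(6\sqrt m)$ for $j<k$. Otherwise, we draw it as in the same proposition with no slabs. In both cases, conditionally on the past, $v_k$ is symmetric and satisfies (9). Let $G$ be the matrix with rows $v_j^\top$.

Fix a unit vector $\theta$. Successive conditioning gives $\mathbb E\,e^{\|G\theta\|^2/4}\le2^{m/2}$, so that
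$$\mathbb P(\|G\theta\|>2\sqrt m)\le e^{-m/2}.$$
Let $n_\theta$ be the number of indices $j$ with $v_j^\top\theta\ge1/2$. By (9) and symmetry, each index has conditional probability at least $1/96$ of being counted. Therefore
$$\mathbb E\,e^{-n_\theta}\le\Big(1-\frac{1-e^{-1}}{96}\Big)^m\le e^{-m/152},\qquad \mathbb P\Big(n_\theta<\frac m{400}\Big)\le e^{-m/250}.$$

By the usual volume argument, the unit sphere has a $1/240$-net with at most $481^n$ points. Since $m\ge2000n$, we have $481^n(e^{-m/2}+e^{-m/250})<1$. We can thus fix an outcome for which $\|G\theta\|\le2\sqrt m$ and $n_\theta\ge m/400$ at all points of the net.

For this outcome, the spectral norm of $G$ is at most $2\sqrt m/(1-1/240)\le3\sqrt m$. Hence the first drawing rule was used at every step, and
$$|v_j^\top v_k|\le3\pi\sqrt m\qquad\forall j\ne k.\tag{16}$$
At the points of the net, the positive part of $G\theta$ has norm at least $\sqrt m/40$. For an arbitrary unit vector $\theta$, its norm is then at least $\sqrt m/40-3\sqrt m/240=\sqrt m/80$, so that $\max_jv_j^\top\theta\ge1/80$. It follows that the polytope
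$$X=\{y:\ v_j^\top y\le1,\ j=1,\dots,m\}$$
lies in the ball of radius $80$ centered at the origin. Since the origin is interior to $X$, we have $0<\delta(f)\le3200$.

Let $t=1/(3\pi\sqrt m)$. As the $K$th constraint we take the redundant inequality $\|y\|^2\le6400+tn$. We claim that $tI\in\mathcal Y(0)$.

The inequalities in (5) clearly hold. By (16), $-tv_j\in X$ for all $j$. Let $\ell(y)=\ell(0)+b^\top y$ be any affine function which is nonnegative over $X$. By linear programming duality, $-b=\sum_j\mu_jv_j$ with $\mu\ge0$ and $\sum_j\mu_j\le\ell(0)$. Since $X$ is convex and contains the origin,
$$tb=\sum_j\mu_j(-tv_j)\in\ell(0)X.$$
Applied to $\ell_1,\dots,\ell_K$, this gives the remaining conditions in (5), and the claim is proved.

Finally, by (6) and $n\ge m/4000$,
$$err(V_{f,X})\ge\frac{tn}2\ge\frac{\sqrt m}{24000\,\pi}.$$
Together with $\delta(f)\le3200$, this proves the theorem. □

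**Remark 3.1** The matrix $tI$ satisfies the second condition in (5) for every affine function which is nonnegative over $X$. By weak duality, the same lower bound holds if (4) is enlarged by all the products of two such functions. Thus, in the concave case, the $K$ linearizations at the analytic center give the same worst-case order as the whole family of valid linear inequalities.

**Remark 3.2** With nonconvex constraints, no convex underestimator computable in polynomial time has an error ratio polynomial in $K$, unless P = NP. Given an integer vector $a\in\mathbb Z^k$, let $f(y,t)=-t^2/2$ and
$$X=\{(y,t):\ \|y\|^2+t^2\le k+1,\ \ |a^\top y|\le\varepsilon,\ \ |y_i^2-t^2|\le\varepsilon^2,\ i=1,\dots,k\}.$$
If $a^\top u=0$ for some $u\in\{-1,1\}^k$, then $\pm(u,1)\in X$, and every convex underestimator is at most $-1/2$ at the origin. Otherwise, taking $u$ to be the sign vector of $y$ shows that $|t|\le\varepsilon(1+\|a\|_1)$ over $X$, so that $\delta(f)\le\varepsilon^2(1+\|a\|_1)^2/2$. For a small $\varepsilon$ of polynomial bit size, the value of the underestimator at the origin would therefore decide the partition problem.

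## 4 Conclusions and future work

The Lagrangian underestimator (2) is the convex envelope in some structured cases, but its error ratio is unbounded in general. For bounded regions with nonempty interior defined by $K$ convex quadratic constraints, we have shown that $K$ additional affine multipliers remove this drawback. The error ratio becomes $O(K)$ for all quadratic functions, and its worst-case order is exactly $\sqrt K$ for concave ones. Relative to the errors of both envelopes, the factor is $O(K^{2/3})$. None of these bounds depends on the dimension or on the shape of the region.

For indefinite functions the analysis is not known to be tight. By Theorem 3.1, the best exponent in Theorem 2.1(i) lies in $[1/2,1]$, and the best one in Theorem 2.1(ii) lies in $[1/2,2/3]$. Determining them is left for future work, as is a computational study of (4) within branch-and-bound methods.

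## References

1. Maranas, C.D., Floudas, C.A.: Global minimum potential energy conformations of small molecules. J. Glob. Optim. **4**, 135–170 (1994)
2. Locatelli, M.: A new technique to derive tight convex underestimators (sometimes envelopes). Comput. Optim. Appl. **87**, 475–499 (2024)
3. Ben-Ameur, W., Ouorou, A., Wang, G.: Convex and concave envelopes: revisited and new perspectives. Oper. Res. Lett. **45**, 421–426 (2017)
4. Wang, A.L., Kılınç-Karzan, F.: On semidefinite descriptions for convex hulls of quadratic programs. arXiv:2403.04752 (2024)
5. Nemirovski, A., Roos, C., Terlaky, T.: On maximization of quadratic form over intersection of ellipsoids with common center. Math. Program. **86**, 463–473 (1999)
6. Tseng, P.: Further results on approximating nonconvex quadratic optimization by semidefinite programming relaxation. SIAM J. Optim. **14**, 268–283 (2003)
7. Ye, Y.: On affine scaling algorithms for nonconvex quadratic programming. Math. Program. **56**, 285–300 (1992)
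8. Fu, M., Luo, Z.-Q., Ye, Y.: Approximation algorithms for quadratic programming. J. Comb. Optim. **2**, 29–50 (1998)
9. Sharp Dikin ellipsoid bounds at the analytic center of convex quadratic inequalities. Preprint, arXiv:2612.34341 (2026)
10. Brieden, A., Gritzmann, P., Kannan, R., Klee, V., Lovász, L., Simonovits, M.: Deterministic and randomized polynomial-time approximation of radii. Mathematika **48**, 63–105 (2001)
11. Sherali, H.D., Adams, W.P.: A Reformulation-Linearization Technique for Solving Discrete and Continuous Nonconvex Problems. Kluwer, Dordrecht (1999)
12. Anstreicher, K.M.: On convex relaxations for quadratically constrained quadratic programming. Math. Program. **136**, 233–251 (2012)
13. Sturm, J.F., Zhang, S.: On cones of nonnegative quadratic functions. Math. Oper. Res. **28**, 246–267 (2003)
14. Burer, S., Anstreicher, K.M.: Second-order-cone constraints for extended trust-region subproblems. SIAM J. Optim. **23**, 432–451 (2013)
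15. Burer, S., Anstreicher, K.M.: Applications of the Lorentz positive cone in nonconvex quadratic optimization. arXiv:2609.32017 (2026)
16. Barak, B., Kelner, J.A., Steurer, D.: Rounding sum-of-squares relaxations. In: Proceedings of the 46th ACM Symposium on Theory of Computing, pp. 31–40 (2014)
17. Bickel, P.J.: Minimax estimation of the mean of a normal distribution when the parameter space is restricted. Ann. Stat. **9**, 1301–1309 (1981)
18. Prékopa, A.: On logarithmic concave measures and functions. Acta Sci. Math. (Szeged) **34**, 335–343 (1973)
19. Kashin, B.S.: Diameters of some finite-dimensional sets and classes of smooth functions. Math. USSR Izv. **11**, 317–333 (1977)
20. Juditsky, A., Nemirovski, A.: On verifiable sufficient conditions for sparse signal recovery via $\ell_1$ minimization. Math. Program. **127**, 57–88 (2011)
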